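# A Gradient Criterion for Representation Identifiability in Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A property of a learned representation is determined by the predictor when it is constant on the fiber of factorizations that realize that predictor. This criterion, formulated by Sevetlidis (2026), does not say what a fiber contains. The present paper determines the fibers for all networks built from algebraic operations, exponentials, logarithms, and the Gaussian distribution function. The class includes tanh, SiLU, GELU, normalization, and softmax attention, at any depth and width and with any weights. When the representation is the hidden state across layers, every fiber has a least element, called the core, and every other element is an augmentation of it up to affine recoding. The core can be read off the backpropagated gradients of any one implementation. This gives an exact test for the features that all implementations must contain. For almost every transformer, the core contains all neuron pre-activations and all attention scores up to softmax shifts. A single layer of a generic deep perceptron is also locally identifiable among encoders of the same depth and dimension, even when the output is scalar and the competing head is an arbitrary measurable map.

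**Keywords:** representation learning, identifiability, linear probing, transformers, differential algebra

## 1 Introduction

Internal features of a trained network are often cited to explain its predictions. Such an explanation concerns the predictor itself only if other implementations of that predictor have the same features. Sevetlidis (2026) formalizes this requirement for factorizations $f=c\circ h$ through the projection
$$\Pi(h,c)=[c\circ h]_{P_X}.$$
The fiber/descent criterion of that paper equates identifiability of a property of $h$ with constancy on the fibers of $\Pi$. Its augmentation obstruction supplies one source of variation inside a fiber: $h$ can be replaced by $(h,q)$, with $q$ ignored by the head.

Two questions remain. The criterion ranges over a whole fiber, whereas an analyst holds one model. Can it be decided from that model? The obstruction shows that ignored information is not determined by the predictor. Is information that the model *uses* determined, or could a different architecture compute the same function without it?

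This paper answers both questions for the standard smooth architectures. The answer is simplest for a network whose only transcendental operations are exponentials $e^{u_1},\dots,e^{u_m}$, such as a SiLU transformer. Let $g_i(x)$ be the derivative of a scalar output with respect to a bias inserted in the $i$-th exponent. The functions that are linearly decodable from the hidden state of every implementation are then exactly
$$\operatorname{span}\Big(\{1,f\}\cup\Big\{\textstyle\sum_i g_i(x_0)\,u_i(\cdot)\;:\;x_0\text{ an input}\Big\}\Big).$$
Moreover, some implementation has an admissible representation that contains nothing else.

The paper makes three contributions. **First**, it proves that every fiber has a least element and computes that element from the gradients of an arbitrary member of the fiber (Theorem 3.6). This replaces the fiber criterion by a test on one model and gives a converse to the augmentation obstruction. No genericity, minimality, or common architecture is assumed. **Second**, it identifies a single hidden layer with no condition on the competing head beyond measurability (Theorem 3.7). **Third**, it computes the core of almost every deep transformer (Theorem 3.8) and shows that core features remain approximately decodable near the fiber (Corollary 3.9).

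Section 2 reviews earlier work, and Section 3 contains the results and their proofs. Section 4 gives exact examples that delimit the main theorem. Sections 5 and 6 discuss scope and conclude. Appendix A proves a lemma needed for GELU.

## 2 Background and Related Work

One line of work obtains identifiability from assumptions on the head. Roeder et al. (2021) identify the last layer up to a linear map when the outputs are sufficiently diverse. Nielsen et al. (2026) give a quantitative version, and Lee and Kondor (2026) draw consequences for probing. Nelson et al. (2026) reach intermediate layers through locally bi-Lipschitz decoders. The positive example in Sevetlidis (2026) likewise assumes an injective head. In these settings the output essentially retains the representation. The results below apply to scalar outputs.

A second line identifies parameters within a family of networks. Fefferman (1994) and Vlačić and Bölcskei (2021) treat deep tanh networks. Konda (2026a,b) treats deep normalized attention and generic LLaMA-style decoders. Within those families, recovery of the parameters is a finer conclusion than the one obtained here. The present results allow the competing network to have any size, any wiring, and any mixture of the standard smooth nonlinearities. Theorem 3.6 also covers all degenerate weights.

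The closest predecessor of the core is the division into essential and auxiliary features by Theiss et al. (2026), which follows the linear analysis of Braun et al. (2025). It concerns symmetry orbits of one-hidden-layer networks with a fixed activation. The requirement that an explanation be independent of the implementation is also an axiom for input attributions (Sundararajan et al., 2017).

The method comes from differential algebra. The independence of the exponential forms used below is due to Ax (1971), and the presentation follows Rosenlicht (1976). For exponentials and logarithms alone, the existence of a smallest tower containing a function is in substance the self-sufficient hull of exponential algebra (Zilber, 2005; Kirby, 2010); see also Rosenlicht and Singer (1977) and Risch (1979). Appendix A adapts Liouville's classical argument for the Gaussian integral, and Singer et al. (1985) study related extensions by error functions. Marcotte and Bruna (2026) use Ax's theorem for an interpolation problem in attention networks. The contribution here is to identify the smallest tower with backpropagated sensitivities, to include Gaussian gates, and to derive the resulting description of predictor fibers.

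## 3 Theory

The argument attaches a differential form to each transcendental gate. Backpropagation expands the differential of the predictor in these forms, and their independence makes the expansion unique. The forms that occur in the expansion then suffice to rebuild the predictor.

### 3.1 Networks and factorized predictors

Let $U\subseteq\mathbb R^n$ be open and connected, and let $P_X$ be a distribution on $U$ with a positive density. Write $\mathcal O$ for the ring of real-analytic functions on $U$ and $\mathbb K$ for its fraction field. Elements of $\mathcal O$ that agree $P_X$-almost surely are equal. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Definition 1 (Network).** A *network* is a finite sequence of elements of $\mathcal O$, called nodes, that begins with $x_1,\dots,x_n$. Each later node $y$ is produced by one of four gates:

- an *algebraic gate*, given by a real polynomial $G$ with $G(y,\text{earlier nodes})=0$ and $\partial_yG(y,\text{earlier nodes})\not\equiv0$;
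- an *exponential gate* $y=e^z$, where $z$ is an earlier node;
- a *logarithmic gate* $y=\log z$, where $z$ is a positive earlier node;
- a *Gaussian gate* $y=\Phi(z)$, where $z$ is an earlier node.

The network *computes* $f=(f_1,\dots,f_k)$ if these functions are designated nodes. Its *coordinates* $u_1,\dots,u_m$ are the inputs of its exponential gates and the outputs of its logarithmic gates. Its *Gaussian coordinates* $v_1,\dots,v_{m'}$ are the inputs of its Gaussian gates.

Thus $u_i$ and $e^{u_i}$ are always both nodes. Any element of $\mathcal O$ that is algebraic over the earlier nodes can be appended by an algebraic gate. This covers affine maps, products, skip connections, LayerNorm, and RMSNorm. Exponential gates give the logistic function, tanh, SiLU, Mish, and softmax. The other two gates give softplus and exact GELU.

For a tuple $h$ of functions, let $\langle h\rangle$ be the real span of $1$ and the entries of $h$. Its elements are *linearly decodable* from $h$. A tuple $h'$ is a *recoding* of $h$ if $\langle h'\rangle=\langle h\rangle$.

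**Definition 2 (Admissible pairs).** A representation $h$ is *admissible* if it is a tuple of nodes of a network whose $u_i$, $v_j$, and $v_j^2$ all lie in $\langle h\rangle$. The class $\mathcal M$ consists of the pairs $(h,c)$ with $h$ admissible and $c$ affine.

An admissible representation therefore records the hidden state across layers. Some condition of this kind is necessary, since otherwise $h=f$ would lie in the fiber. Single layers are treated in Section 3.5. The squares matter only for Gaussian gates, and Example 2 explains their role. The class $\mathcal M$ is closed under augmentation by any admissible $q$.

The fiber over the zero predictor contains every admissible representation, so only constant properties are constant on all fibers at once. The informative question concerns one fiber. A representation property is *identifiable at $f$* if it is constant on the fiber over $f$.

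### 3.2 Sensitivities and the core

Let a network $N$ compute $f$. Backpropagation assigns to each node $y$ its adjoint $\bar y\in\mathbb K^k$, the derivative of the output with respect to an additive perturbation of $y$. At an algebraic gate, the local derivative with respect to a parent $z$ is $-\partial_zG/\partial_yG$. Define the *sensitivities*
$$g_i=y\,\bar y\ \text{ (exponential gate)},\qquad g_i=-\bar y\ \text{ (logarithmic gate)},\qquad \gamma_j=\bar y\ \text{ (Gaussian gate)},$$
where $y$ is the output of the gate.

**Definition 3 (Core).** The *gradient space* $R_N\subseteq\mathbb R^m$ is the span of the vectors $(g_{1b}(x),\dots,g_{mb}(x))$, over output indices $b$ and points $x$ at which they are defined. Let $Q_N$ be the smallest subspace of $\mathbb Q^m$ whose real span contains $R_N$, and put
$$V_N=\{a\cdot u:a\in Q_N\}\subseteq\mathcal O/\mathbb R .$$
For nonconstant $v\in\mathcal O$, put
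$$\Gamma_N(v)=\sum_{j:\,v_j=v}\gamma_j-\sum_{j:\,v_j=-v}\gamma_j .$$
Let $E_N$ be the set of $v$ with $\Gamma_N(v)\ne0$, taken up to sign. The *core* of $N$ is
$$C_N=\operatorname{span}_{\mathbb R}\big(\{1,f_1,\dots,f_k\}\cup\{a\cdot u:a\in Q_N\}\cup\{v,v^2:v\in E_N\}\big).\tag{1}$$

These objects refer to one network only. The gradients at $m$ independent samples from $P_X$ span $R_N$ almost surely. Indeed, by analyticity, the inputs whose gradient vectors all lie in a given proper subspace of $R_N$ form a null set.

### 3.3 Gate forms

Let $F$ be a field with $\mathbb R\subseteq F\subseteq\mathbb K$ that is stable under the partial derivatives $\partial=\partial_1,\dots,\partial_n$. Call $F$ *closed* if it also contains every element of $\mathbb K$ algebraic over it. The field $\mathbb R$ is closed. Let $\Omega_F$ be the $\mathbb K$-vector space of Kähler differentials of $\mathbb K$ over $F$, and put $\Omega=\Omega_{\mathbb R(x)}$. Three standard facts are used (Ax, 1971; Rosenlicht, 1976, §1).

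- **(F1)** In $\Omega_F$, the form $\mathrm dy$ lies in the span of $\mathrm dy_1,\dots,\mathrm dy_r$ if and only if $y$ is algebraic over $F(y_1,\dots,y_r)$.
- **(F2)** The rule $L_\partial(z\,\mathrm dy)=(\partial z)\,\mathrm dy+z\,\mathrm d(\partial y)$ defines an additive operator on $\Omega_F$.
- **(F3)** If $\beta_1,\dots,\beta_r\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_l\beta_l\,\mathrm dy_l/y_l+\mathrm dy=0$ in $\Omega_F$, then $y$ and all $y_l$ are algebraic over $F$.

A form is *flat* if every $L_\partial$ annihilates it. For $u,v\in\mathcal O$, define
$$\omega(u)=\frac{\mathrm de^u}{e^u}-\mathrm du,\qquad \eta(v)=\mathrm d\Phi(v)-\varphi(v)\,\mathrm dv,\qquad \zeta(v)=\eta(v)-\Phi(v)\,\omega(-v^2/2).$$
The map $\omega$ is $\mathbb Q$-linear, and $\eta(-v)=-\eta(v)$. Both vanish on constants. Note also that $\omega(-v^2/2)=\mathrm d\varphi(v)/\varphi(v)+v\,\mathrm dv$.

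**Lemma 3.1 (Flat forms).**

1. The forms $\omega(u)$ and $\zeta(v)$ are flat.
2. Every $\mathbb K$-linear relation among flat forms is a $\mathbb K$-linear combination of real relations.
3. If $F$ is closed, $a\in\mathbb R^m$, and $\sum_ia_i\omega(u_i)=0$ in $\Omega_F$, then $a\cdot u\in F$. Moreover, $a$ is a real combination of integer vectors $r$ with $e^{r\cdot u}\in F$.

*Proof.* For (1), both $L_\partial(\mathrm de^u/e^u)$ and $L_\partial\,\mathrm du$ equal $\mathrm d(\partial u)$, so $\omega(u)$ is flat. Flatness of $\zeta(v)$ follows from
$$L_\partial\eta(v)=\partial v\;\mathrm d\varphi(v)+v\varphi(v)\,\partial v\;\mathrm dv=\partial(\Phi(v))\,\omega(-v^2/2).$$

For (2), the space of relations is stable under each $\partial$. Take its basis in reduced row echelon form. The derivative of a basis row is a relation that vanishes in every pivot position, so it is zero. The rows are therefore real.

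For (3), write $a=\sum_l\beta_lr_l$ with $r_l\in\mathbb Z^m$ and the $\beta_l$ independent over $\mathbb Q$. Apply (F3) with $y_l=e^{r_l\cdot u}$ and $y=-a\cdot u$. ∎

**Lemma 3.2 (Gaussian relations).** Let $F$ be closed, and let $v_1,\dots,v_r\in\mathcal O$ have distinct squares. Suppose that $b\in\mathbb R^r$ and that, in $\Omega_F$, the form $\sum_jb_j\zeta(v_j)$ is a real combination of forms $\omega(u)$. Then $v_j\in F$ whenever $b_j\neq0$.

The proof is in Appendix A.

**Proposition 3.3 (Independence of gate forms).** Let $w$ range over a $\mathbb Q$-basis of $\mathcal O/\mathbb R$, and let $v$ range over the nonconstant elements of $\mathcal O$ up to sign. The forms $\omega(w)$ and $\eta(v)$ are jointly $\mathbb K$-linearly independent in $\Omega$.

*Proof.* First work in $\Omega_{\mathbb R}$. In a real relation among the $\omega(w)$ and $\zeta(v)$, Lemma 3.2 removes the terms $\zeta(v)$, and Lemma 3.1(3) removes the rest. By Lemma 3.1(2), these forms are $\mathbb K$-independent. Replacing $\zeta(v)$ by $\eta(v)$ is a triangular change and preserves independence.

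A combination of the $\omega(w)$ and $\eta(v)$ that vanishes in $\Omega$ equals some $\sum_iz_i\,\mathrm dx_i$ in $\Omega_{\mathbb R}$. The linear functional $\mathrm dy\mapsto\partial_iy$ annihilates every $\omega(w)$ and $\eta(v)$. Hence each $z_i$ is zero, and the combination already vanishes in $\Omega_{\mathbb R}$. ∎

A *system* $S=(V,E)$ consists of a finite-dimensional rational subspace $V\subseteq\mathcal O/\mathbb R$ and a finite set $E$ of nonconstant elements of $\mathcal O$ up to sign. Let $\Omega(S)\subseteq\Omega$ be the $\mathbb K$-span of $\omega(V)$ and $\eta(E)$. With intersections taken componentwise, Proposition 3.3 gives
$$\Omega(S)\cap\Omega(S')=\Omega(S\cap S').\tag{2}$$
The system $S(N)$ of a network consists of the rational span of its $u_i$ and the set of its nonconstant $v_j$.

In $\Omega$, the differential of a node $y$ is the chain-rule combination of the differentials of its parents, plus a source term. The source term is zero at inputs and algebraic gates. It is $y\,\omega(u_i)$, $-\omega(u_i)$, and $\eta(v_j)$ at exponential, logarithmic, and Gaussian gates, respectively. Solving this triangular system is backpropagation, and it yields
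$$\mathrm df=\sum_ig_i\,\omega(u_i)+\sum_{v\in E_N}\Gamma_N(v)\,\eta(v).\tag{3}$$
The same equations show that $\Omega(S(N))$ is the span of the differentials of the nodes. By (F1), for $y\in\mathcal O$,
$$y\text{ can be appended to }N\text{ by an algebraic gate}\iff \mathrm dy\in\Omega(S(N)).\tag{4}$$

### 3.4 The gradient criterion

The first step is to show that the core descends to the predictor.

**Theorem 3.4 (Descent of sensitivities).** The tensor
$$\Delta_N=\sum_ig_i\otimes u_i\in\mathbb K^k\otimes_{\mathbb Q}(\mathcal O/\mathbb R)$$
and the map $\Gamma_N$ depend only on the function $f$ computed by $N$. So do $V_N$, $E_N$, and $C_N$. In particular, if $\tilde N$ also computes $f$, every element of $V_N$ is a rational combination of the coordinates $\tilde u_i$ modulo constants, and every element of $E_N$ is $\pm\tilde v_j$ for some $j$.

*Proof.* By Proposition 3.3, the map $z\otimes w\mapsto z\,\omega(w)$ is injective, and the forms $\eta(v)$ are independent modulo its image. Equation (3) therefore recovers $\Delta_N$ and $\Gamma_N$ from $\mathrm df$.

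The space $Q_N$ is the annihilator in $\mathbb Q^m$ of $\{r\in\mathbb Q^m:\sum_ir_ig_i=0\}$. Equivalently, it is the set of vectors $(\lambda(g_i))_i$ for $\mathbb Q$-linear maps $\lambda:\mathbb K^k\to\mathbb Q$. Hence $V_N$ is the set of contractions $(\lambda\otimes1)\Delta_N$, and it depends only on $f$. The remaining claims follow from Definition 3. ∎

For the converse, the core must be computable without the features outside it. Put
$$V^*=V_N+\operatorname{span}_{\mathbb Q}\{v^2:v\in E_N\},\qquad S^*=(V^*,E_N).$$
Let $\Omega'\subseteq\Omega(S^*)$ be the $\mathbb K$-span of the forms $\sum_ia_i\omega(u_i)$ for $a\in R_N$, together with $\omega(v^2)$ and $\eta(v)$ for $v\in E_N$. By (3), every component of $\mathrm df$ lies in $\Omega'$.

**Lemma 3.5 (Self-sufficiency).** The set $F=\{y\in\mathbb K:\mathrm dy\in\Omega'\}$ is a closed field. It contains $v$ and $\Phi(v)$ for $v\in E_N$, and it contains $e^w$ for $w\in V^*$. Consequently, $\mathrm dv$, $\mathrm dw$, and $\mathrm de^w$ lie in $\Omega(S^*)$.

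*Proof.* The set $F$ is a field containing $\mathbb R(x)$ and the components of $f$. By (F1), it contains all elements algebraic over it. The space $\Omega'$ is spanned by flat forms, because $\eta(v)$ may be replaced by $\zeta(v)$ in its definition. It is therefore stable under $L_\partial$. Since $\mathrm d(\partial y)=L_\partial\,\mathrm dy$, the field $F$ is stable under $\partial$, and so it is closed.

In $\Omega_F$, equation (3) becomes
$$0=\sum_ig_i\,\omega(u_i)+\sum_{v\in E_N}\Gamma_N(v)\big(\zeta(v)+\Phi(v)\,\omega(-v^2/2)\big).$$
Fix $v\in E_N$. In some output component, $\zeta(v)$ has a nonzero coefficient. By Lemma 3.1(2), it also has a nonzero coefficient in a real relation among the same flat forms. Lemma 3.2 gives $v\in F$. The definitions of $\eta(v)$ and $\omega(v^2)$ then give $\Phi(v)\in F$ and $e^{v^2}\in F$.

Thus $\eta(v)=0$ in $\Omega_F$ for all $v\in E_N$, and so $\sum_ig_i\,\omega(u_i)=0$ there. The set $Q'=\{r\in\mathbb Q^m:e^{r\cdot u}\in F\}$ is a rational subspace, because $F$ is closed. By parts (2) and (3) of Lemma 3.1, each vector $(g_{ib})_i$ lies in the $\mathbb K$-span of $Q'$. Hence $R_N$ lies in its real span, and $Q_N\subseteq Q'$. This proves $e^w\in F$ for all $w\in V^*$. Finally, $\mathrm dw=\mathrm de^w/e^w-\omega(w)$ lies in $\Omega(S^*)$. ∎

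**Theorem 3.6 (Gradient criterion).** Let $N$ be any network computing $f$.

1. There is a pair $(h_f,c_f)\in\mathcal M$ with $c_f\circ h_f=f$ and $\langle h_f\rangle=C_N$.
2. For an admissible representation $h$, the following are equivalent:
   - $h$ occurs in the fiber over $f$;
   - $C_N\subseteq\langle h\rangle$;
   - $h$ is a recoding of an augmentation $(h_f,q)$ with $q$ admissible.
3. A function is linearly decodable from every representation in the fiber if and only if it lies in $C_N$.
4. A representation property $\mathcal P$ is identifiable at $f$ if and only if its value at $h_f$ is unchanged by augmentation followed by recoding. If $\mathcal P(h)\le\mathcal P(h')$ whenever $\langle h\rangle\subseteq\langle h'\rangle$, then the minimum of $\mathcal P$ on the fiber is $\mathcal P(h_f)$.
5. If $N$ has no logarithmic gates, then $Q_N$ may be replaced by the gradient space $R_N$ in (1).

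*Proof.* For (1), append to $N$ the unused gates $e^{v^2}$ for $v\in E_N$. This leaves $V_N$, $E_N$, and $\Omega'$ unchanged and ensures $S^*\subseteq S(N)$. Let $N_t$ consist of the inputs and the first $t$ gates. Networks $N_t^*$ with
$$S(N^*_t)=S^*\cap S(N_t)$$
are built by induction, starting from the inputs. By (2) and (4), a function $y\in\mathcal O$ can be appended algebraically to $N^*_{t-1}$ whenever
$$\mathrm dy\in\Omega(S^*)\quad\text{and}\quad y\text{ is algebraic over the nodes of }N_{t-1}.\tag{5}$$

If gate $t$ does not enlarge the intersection, keep $N^*_{t-1}$. Otherwise there are three cases. In each, Lemma 3.5 supplies the first condition in (5).

- *Exponential gate with coordinate $u$.* The intersection gains one dimension. It is generated by some $w=u+\sum_ir_iu_i\in V^*$, where the $r_i$ are rational and the $u_i$ are earlier coordinates. Since $u$ and these $u_i$ are nodes of $N_{t-1}$, the function $w$ satisfies (5). Append $w$ and then $e^w$.
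- *Logarithmic gate with coordinate $u$.* Choose $w$ in the same way. Now $e^u$ and the $e^{u_i}$ are nodes of $N_{t-1}$, so $e^w$ satisfies (5). Append $e^w$ and then its logarithm.
- *Gaussian gate with coordinate $v\in E_N$.* The node $v$ satisfies (5). Append $v$ and then $\Phi(v)$.

The final network $N^*$ has $S(N^*)=S^*$. By (3) and (4), the components of $f$ can be appended to it algebraically. Let $h_f$ list these components and all coordinates of $N^*$, including the Gaussian ones. Let $c_f$ be the projection onto $f$. Because $V^*$ contains the squares of the elements of $E_N$, the representation $h_f$ is admissible and $\langle h_f\rangle=C_N$.

For (2), let $(h,c)$ lie in the fiber, and let $\tilde N$ witness the admissibility of $h$. After the affine map $c$ is appended, $\tilde N$ computes $f$. Theorem 3.4 gives $C_N=C_{\tilde N}\subseteq\langle h\rangle$. If $C_N\subseteq\langle h\rangle$, then $h$ is a recoding of $(h_f,h)$. If $h$ is a recoding of some $(h_f,q)$, then $f$ is an affine function of $h$, so $h$ occurs in the fiber.

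Parts (3) and (4) follow from parts (1) and (2).

For (5), the construction introduces no logarithmic gates when $N$ has none. By Lemma 3.5 and induction over the gates, every node of $N^*$ then lies in $F$. Hence $\omega(w)\in\Omega'$ for all $w\in V^*$. By Proposition 3.3, the tensor $1\otimes w$ is a $\mathbb K$-combination of tensors $\sum_ia_i\otimes u_i$ with $a\in R_N$ and tensors $1\otimes v^2$ with $v\in E_N$. Apply to the first factor an $\mathbb R$-linear map $\mathbb K\to\mathbb R$ that fixes $1$, and multiply out. This writes $w$, modulo constants, as a real combination of the functions $a\cdot u$ with $a\in R_N$ and the functions $v^2$. The reverse inclusion holds because $R_N$ lies in the real span of $Q_N$. ∎

Any two representations in a fiber have a common enlargement, namely their concatenation. Theorem 3.6 shows that all of them also have a common part that implements the predictor by itself. From now on, write $C_f=C_N$.

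### 3.5 Identifiability of a single layer

Consider next a representation that exposes only one layer. The *depth* of a node is the largest number of non-algebraic gates on a directed path ending at it. Let
$$z_0=x,\qquad p_j=A_jz_{j-1}+b_j\ \ (1\le j\le L+1),\qquad z_j=\sigma(p_j)\ \ (1\le j\le L),\qquad f=p_{L+1},$$
where $\sigma$ is the logistic function, tanh, SiLU, or GELU. Call this perceptron *regular* if the rows of each of $A_1,\dots,A_L$ are linearly independent over $\mathbb Q$ and none of $A_2,\dots,A_{L+1}$ has a zero column. Almost all weights are regular, whatever the widths.

**Theorem 3.7 (Arbitrary heads).** Let $f$ be computed by a regular perceptron, let $1\le\ell<L$, and suppose that $A_{\ell+1}$ is injective. Let $\tilde h$ be any tuple of nodes of depth at most $\ell$ in any network. Suppose that $\tilde c\circ\tilde h=f$ almost surely for some measurable $\tilde c$.

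Then, near almost every input, $z_\ell$ is an analytic function of $\tilde h$. In particular, $\tilde h$ has at least $d$ entries, where $d$ is the maximal rank of the Jacobian $Dz_\ell$. If it has exactly $d$ entries, then near almost every input each of $\tilde h$ and $z_\ell$ is an analytic function of the other.

*Proof.* Let $K_j\subseteq\mathbb K$ consist of the elements algebraic over the field generated by all nodes of depth at most $j$ in all networks. The chain rule shows that $K_j$ is stable under $\partial$. Let $\Omega_j\subseteq\Omega$ be spanned by the forms $\omega(u)$ and $\eta(v)$ of all gates of depth at most $j$. Then $\mathrm dK_j\subseteq\Omega_j$, and the entries $p_{ji}$ of $p_j$ lie in $K_{j-1}$.

The following statements are proved by induction for $1\le j\le L$.

- (a$_j$) For each nonzero rational vector $r$, the function $r\cdot p_j$ is nonconstant. If $j\ge2$, one of its partial derivatives lies outside $K_{j-2}$.
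- (b$_j$) The function $1$ and the functions $\sigma'(p_{ji})$ are linearly independent over $K_{j-1}$.

Regularity gives (a$_1$). Assume (a$_j$). The coordinate of any non-algebraic gate of depth at most $j-1$ has all its partial derivatives in $K_{j-2}$, and for $j=1$ there are no such gates. By Proposition 3.3, the $\omega(p_{ji})$ are therefore independent modulo $\Omega_{j-1}$. Likewise, the $\eta(p_{ji})$ are independent modulo $\Omega_{j-1}$ and all forms $\omega(u)$.

For the first three activations, $\sigma'(t)=\rho(t,e^t)$ with $\rho$ rational and $\partial_2\rho\ne0$. For $p=p_{ji}$, this gives
$$\mathrm d\sigma'(p)\equiv e^p\,\partial_2\rho(p,e^p)\,\omega(p)\pmod{\Omega_{j-1}}.$$
The coefficient is nonzero because $p$ is nonconstant. For GELU, $\sigma'(t)=\Phi(t)+t\varphi(t)$, so
$$\mathrm d\sigma'(p)\equiv\eta(p)+p\,\varphi(p)\,\omega(-p^2/2)\pmod{\Omega_{j-1}}.$$
In both cases the forms $\mathrm d\sigma'(p_{ji})$ are independent modulo $\Omega_{j-1}$. Applying $\mathrm d$ to a linear relation over $K_{j-1}$ proves (b$_j$).

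For $j<L$ and rational $r\neq0$, the vector $a=A_{j+1}^\top r$ is nonzero, and
$$\partial(r\cdot p_{j+1})=\sum_ia_i\,\sigma'(p_{ji})\,\partial p_{ji}.$$
If this lay in $K_{j-1}$ for every $\partial$, then (b$_j$) would force some $p_{ji}$ to be constant. This proves (a$_{j+1}$) and completes the induction.

The Jacobian $D\tilde h$ has maximal rank on an open set of full measure. Near a point of this set, the constant rank theorem gives analytic coordinates $(s,t)$ in which $\tilde h$ depends only on $s$ and is an embedding in $s$. Since $f=\tilde c\circ\tilde h$ almost everywhere, Fubini's theorem and continuity show that $f$ does not depend on $t$.

By Cramer's rule, $\ker D\tilde h$ is spanned, outside a closed null set, by vector fields $\xi$ with coefficients in $K_\ell$. Each satisfies $\xi p_{L+1}=0$. Suppose that $\xi p_{j+1}=0$ with $j\ge\ell+1$. Then
$$A_{j+1}\big(\sigma'(p_{ji})\,\xi p_{ji}\big)_i=0,\qquad \xi p_{ji}\in K_{j-1}.$$
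Statement (b$_j$) and the absence of zero columns give $\xi p_j=0$. Descending to $j=\ell+1$ gives $A_{\ell+1}\,\xi z_\ell=0$, and hence $\xi z_\ell=0$.

Thus $z_\ell$ depends locally only on $s$, so it is an analytic function of $\tilde h$. This forces $\operatorname{rank}D\tilde h\ge d$ almost everywhere. If $\tilde h$ has $d$ entries, the two Jacobians have the same kernel almost everywhere. The constant rank theorem then gives the reverse dependence. ∎

In particular, among encoders of depth at most $\ell$ and dimension $d$, invariance under any given smooth flow on $U$ is identifiable at $f$. The depth bound cannot be relaxed by one: the encoder $p_{\ell+2}$ has depth $\ell+1$, determines $f$, and may be scalar.

### 3.6 The core of a transformer

Let the input consist of tokens $x_1,\dots,x_T\in\mathbb R^{d_0}$, where $d_0\ge3$. Let $\nu$ be the identity, RMSNorm, or LayerNorm, with a positive stabilizing constant and with gains absorbed into adjacent matrices. A *transformer* is any finite sequence of residual blocks, followed by the readout $f_t=B\,\nu(z_t)$ at every token. Each block adds to the current state $z_t$ a sum of *units* of two kinds, each with its own free weights.

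- A *neuron* adds $a\,\sigma(w\cdot\nu(z_t)+b)$, optionally multiplied by $w'\cdot\nu(z_t)$. The activation $\sigma$ is as in Section 3.5.
- An *attention head* adds $A_OA_V\sum_{s\in I_t}\alpha_{ts}\,\nu(z_s)$, where the mask $I_t$ contains $t$. The vector $(\alpha_{ts})_{s\in I_t}$ is the softmax of the scores $S_{ts}=\langle A_Q\nu(z_t),J_{ts}A_K\nu(z_s)\rangle$. The fixed invertible matrices $J_{ts}$ allow rotary position encodings.

As a network, the transformer has one exponential or Gaussian gate for each neuron and token, with the pre-activation as its coordinate. For each head and each $s\in I_t\setminus\{t\}$, it has an exponential gate with coordinate $S_{ts}-S_{tt}$.

**Theorem 3.8 (Generic transformers).** For every transformer architecture and Lebesgue-almost every choice of weights, the core contains all neuron pre-activations and all score differences $S_{ts}-S_{tt}$. More precisely, let $\tilde N$ be any network computing the same predictor.

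1. Each $u_i$ is a constant plus a rational combination of the coordinates $\tilde u$. Each $v_j$ is, up to sign, a Gaussian coordinate of $\tilde N$.
2. The network $\tilde N$ has at least $m$ exponential or logarithmic gates and at least $m'$ Gaussian gates. If equality holds in both counts, then $\tilde u=Mu+\beta$ with $M\in\mathrm{GL}_m(\mathbb Q)$ and $\beta\in\mathbb R^m$, and $\tilde v$ is a signed permutation of $v$.

*Proof.* By Theorem 3.4, it suffices to establish three conditions for almost all weights:

- (i) $\sum_ir_ig_i\neq0$ for every nonzero $r\in\mathbb Q^m$;
- (ii) $r\cdot u$ is nonconstant for every nonzero $r\in\mathbb Q^m$;
- (iii) the $v_j$ are nonconstant and distinct up to sign, and every $\gamma_j$ is nonzero.

These are countably many requirements. Each says that a function jointly analytic in the weights and $x$ does not vanish identically in $x$. It therefore holds almost everywhere once it holds for one choice of weights, and that choice may depend on the requirement.

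For (i), select a unit and a token $t$ at which $r$ has a nonzero entry. Set the output weights of all other units to zero, and multiply the output weight of the selected unit by $\varepsilon$. This unit now reads the input directly, and only its gates at token $t$ affect $f_t$.

If the unit is a neuron, the coefficient of $\varepsilon$ in the $t$-th component of $\sum_ir_ig_i$ is $B\,D\nu(x_t)\,a$ times a scalar function. Both factors are nonzero for suitable weights. If the unit is a head, set $A_Q=0$. The coefficient is then
$$\frac1{|I_t|}\,B\,D\nu(x_t)\,A_OA_V\sum_{s\in I_t}(r_{ts}-\bar r)\,\nu(x_s),$$
where $r_{tt}=0$ and $\bar r$ is the mean of the $r_{ts}$ over $s\in I_t$. The numbers $r_{ts}-\bar r$ sum to zero and are not all zero, so one with $s\ne t$ is nonzero. For suitable $B$ and a suitable rank-one $A_OA_V$, the expression depends nontrivially on $x_s$.

For (ii), set all output weights to zero, and also set the input weights of all but the selected unit to zero. For a neuron, $r\cdot u$ equals $\sum_tr_t\,w\cdot\nu(x_t)$ up to a constant, which is nonconstant for suitable $w$. For a head with $r_{ts}\ne0$, choose $A_Q$ and $A_K$ of rank one. The scores then have the form $S_{ts}=\kappa_{ts}\,\psi(x_t)\chi(x_s)$. Since $d_0\ge3$, this can be done with $1,\psi,\chi$ linearly independent and with $\kappa_{ts}\ne0$ for the chosen pair. The terms of $r\cdot u$ that involve both tokens are
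$$r_{ts}\kappa_{ts}\,\psi(x_t)\chi(x_s)+r_{st}\kappa_{st}\,\chi(x_t)\psi(x_s),$$
where $r_{st}=0$ if $t\notin I_s$. Their sum has a nonzero mixed derivative.

For (iii), zero output weights reduce the Gaussian coordinates to the functions $w\cdot\nu(x_t)+b$. These can be chosen nonconstant and distinct up to sign. The neuron computation in (i) also gives $\gamma_j\ne0$. ∎

If the input vectors $w$ of the neurons in a block span $\mathbb R^{d_0}$, the normalized residual stream entering that block is an affine function of their pre-activations. It is then linearly decodable from every representation in the fiber.

### 3.7 Consequences for common representation properties

Table 1 revisits the kinds of property considered by Sevetlidis (2026). The augmentation obstruction shows that they can vary within a fiber. Theorem 3.6 determines what survives that variation.

*Table 1. Representation properties on the fiber over $f$ in $\mathcal M$.*

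| Property | Statement on the fiber |
|---|---|
| Semantic accessibility | The worst linear-probe error for a square-integrable attribute $Z$ is $\inf_{q\in C_f}\mathbb E(Z-q(X))^2$. |
| Minimality | The smallest $\sigma$-algebra generated by a representation is that of $h_f$. |
| Compression | The possible values of $\dim\langle h\rangle$ are exactly the integers at least $\dim C_f$. |
| Nuisance information | The least mutual information with a nuisance $Z$ is $I(h_f(X);Z)$. |
| Invariance under $\tau:U\to U$ | An invariant representation exists if and only if every element of $C_f$ is invariant. |
| Equivariance under an affine bijection $\tau$ of $U$ | If $f\circ\tau$ is an affine function of $f$, then $h_f\circ\tau$ is an affine function of $h_f$. |

The first five rows hold because $h_f$ lies in the fiber and is an affine function of every other member. For compression, appending suitable monomials raises the dimension one step at a time. For the last row, $h\mapsto h\circ\tau$ maps the fiber over $f$ bijectively onto the fiber over $f\circ\tau$, and the latter contains $h_f$. Hence $C_f\circ\tau=C_{f\circ\tau}\subseteq C_f$. Shahverdi et al. (2026) use the same principle to derive layerwise equivariance from parameter identifiability.

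The core also constrains models that are only close to the fiber. Let $\mu$ be $P_X$ conditioned on a closed ball of positive radius in $U$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

**Corollary 3.9 (Near fibers).** Consider a fixed architecture whose nodes are jointly analytic in $(\theta,x)\in\mathbb R^p\times U$. Write $f_\theta$ for its predictor, and put $h_\theta=(f_\theta,u_\theta,v_\theta,v_\theta^2)$. For every closed ball $\Theta\subset\mathbb R^p$ and every $q\in C_f$, there are $\kappa,\alpha>0$ such that
$$\inf_{q'\in\langle h_\theta\rangle}\|q-q'\|\le\kappa\,\|f_\theta-f\|^\alpha\qquad\text{for all }\theta\in\Theta .$$

*Proof.* By the triangle inequality and the boundedness of $\|f_\theta-f\|$ on $\Theta$, it suffices to treat a generator $q$ in (1). The functions $\Lambda(\theta)=\|f_\theta-f\|^2$ and $e_r(\theta)=\operatorname{Var}_\mu(q-r\cdot h_\theta)$ are analytic. By Theorem 3.4, at each zero of $\Lambda$ some $e_r$ with rational $r$ vanishes.

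The zero set of $\Lambda$ in $\Theta$ is compact and semianalytic. It is therefore a finite union of connected analytic manifolds (Bierstone and Milman, 1988). On each of these, Baire's theorem gives one $e_r$ that vanishes on a nonempty open subset, and hence on the whole manifold. A finite product $e_{r_1}\cdots e_{r_J}$, with $J\ge1$, thus vanishes wherever $\Lambda$ does in $\Theta$.

The Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) states that this inclusion of zero sets implies $e_{r_1}\cdots e_{r_J}\le\kappa'\Lambda^{\alpha'}$ on $\Theta$ for some $\kappa',\alpha'>0$. The smallest factor is then at most $(\kappa'\Lambda^{\alpha'})^{1/J}$. ∎

If $f$ is the regression function under squared loss, then $\|f_\theta-f\|^2$ is at most a constant times the excess risk. With bounded weights in a fixed architecture, small excess risk therefore certifies that every core feature is approximately decodable on the ball.

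## 4 Algebraic Witnesses

Three exact computations show why the criterion has its stated form.

**Example 1 (A nonzero gradient at one gate is not enough).** Take exponential gates with coordinates
$$u_1=x_1,\qquad u_2=x_2+e^{x_1},\qquad u_3=x_3+e^{x_1},$$
and let $f=e^{u_2}/(e^{u_2}+e^{u_3})$. Then $g=f(1-f)\,(0,1,-1)$, so $C_f=\operatorname{span}\{1,f,x_2-x_3\}$. The output is sensitive to both $u_2$ and $u_3$, but only their difference is present in every implementation.

**Example 2 (The squares are needed).** On $U=(0,\infty)^2$, consider the Black–Scholes function
$$f=x_1\Phi(v_+)-\Phi(v_-),\qquad v_\pm=\frac{\log x_1}{x_2}\pm\frac{x_2}{2}.$$
The classical identity $x_1\varphi(v_+)=\varphi(v_-)$ shows that the logarithmic gate has zero sensitivity. Yet every implementation has $\pm v_+$ as a node, so $\log x_1$ is algebraic over its nodes. In $\Omega$ one has $\mathrm d\log x_1=-\omega(\log x_1)$. By (4) and Proposition 3.3, $\log x_1$ is thus a constant plus a rational combination of the coordinates $u_i$ of every implementation. Formula (1) detects this forced feature through $v_+^2-v_-^2=2\log x_1$.

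**Example 3 (ReLU networks need not have a core).** Let $f=\max(x_1,x_2,x_3)$ on $\mathbb R^3$. Two ReLU implementations with skip connections have pre-activations and output
$$h=\big(x_1-x_2,\ \max(x_1,x_2)-x_3,\ f\big),\qquad h'=\big(x_2-x_3,\ \max(x_2,x_3)-x_1,\ f\big).$$
Comparing the sets where these functions are not differentiable gives $\langle h\rangle\cap\langle h'\rangle=\langle f\rangle$. In any network of affine maps and ReLUs that computes $f$, the first nonconstant pre-activation is affine, so it lies outside $\langle f\rangle$. Hence no implementation is contained in both $h$ and $h'$. Closure under augmentation alone does not produce a least element.

## 5 Discussion and Limitations

The two directions of Theorem 3.6 behave differently when the model class is restricted. Every core feature remains present throughout the fiber in any subclass of $\mathcal M$. The least implementation, however, may use general algebraic gates and need not belong to the original architecture. A narrower class can therefore force additional features.

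The inputs must range over an open set. For transformers, this means continuous embeddings, and agreement on a finite vocabulary is not covered. Piecewise linear activations are excluded, and Example 3 shows that the analogous statement fails for them. Theorem 3.7 is local and requires the reference model to be a perceptron, although the competing encoder may have any architecture.

The gradient criterion is exact, so a direction with very small sensitivity still belongs to the core. The constants in Corollary 3.9 are not explicit. They depend on the predictor, the feature, the architecture, and the weight bound. Relating them to the spectrum of the gradient covariance is left open.

## 6 Conclusion

For networks built from the standard smooth gates, the fiber over a predictor consists of one core representation and its augmentations, up to recoding. The core is computed from the sensitivities of any single implementation. Whether a linearly decodable feature belongs to the predictor, or only to the model at hand, can therefore be settled by examining that model alone.

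## Appendix A: Proof of Lemma 3.2

All forms are taken in $\Omega_F$. Write $\varphi_j=\varphi(v_j)$, $\omega_j=\omega(-v_j^2/2)$, and $\zeta_j=\zeta(v_j)$. Let $\mathcal B$ be the real span of all forms $\omega(u)$. The exterior derivative $\mathrm d:\Omega_F\to\bigwedge^2\Omega_F$ vanishes on $\mathcal B$. Since $\mathrm d\varphi_j=\varphi_j(\omega_j-v_j\,\mathrm dv_j)$,
$$\mathrm d\zeta_j=-\mathrm d\varphi_j\wedge\mathrm dv_j-\mathrm d\Phi(v_j)\wedge\omega_j=\omega_j\wedge\zeta_j.\tag{6}$$
Suppose, for a contradiction, that $b_1\ne0$ and $v_1\notin F$.

**Reduction to equal forms $\omega_j$.** Let $Z$ be the space of $a\in\mathbb R^r$ with $\sum_ja_j\zeta_j\in\mathcal B$. For $a\in Z$, equation (6) gives $\sum_ja_j\,\omega_j\wedge\zeta_j=0$. Choose a real linear functional $\lambda$ on the space of flat forms that separates the distinct $\omega_j$. By Lemma 3.1(2), it extends to a $\mathbb K$-linear functional on $\Omega_F$. Contraction with $\lambda$ gives
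$$\sum_ja_j\lambda(\omega_j)\,\zeta_j=\sum_ja_j\lambda(\zeta_j)\,\omega_j\in\mathcal B .$$
Thus $Z$ is stable under the diagonal map with entries $\lambda(\omega_j)$, and hence under its eigenprojections. After projecting $b$ and discarding the other indices, one may assume that $\omega_j=\omega_1$ for all $j$.

**Reduction to a differential equation.** Put $s=v_1^2/2$, which is transcendental over $F$. Lemma 3.1(3) gives $\omega_1\ne0$. Applied to $\omega_j-\omega_1=0$, it also gives
$$v_j^2=2s+\kappa_j,\qquad\varphi_j=\mu_j\varphi_1,\qquad\kappa_j,\mu_j\in F.$$
Here $\kappa_1=0$ and $\mu_1=1$. For $j\ne1$ one has $\kappa_j\neq0$, because the squares are distinct.

The form $\alpha=\sum_jb_j\zeta_j$ lies in $\mathcal B$, so $0=\mathrm d\alpha=\omega_1\wedge\alpha$. Both factors are flat. By Lemma 3.1(2), $\alpha=c\,\omega_1$ for a real $c$. Set
$$Y=\Big(c+\sum_jb_j\Phi(v_j)\Big)\Big/\varphi_1 .$$
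Using $\omega_1=\mathrm d\varphi_1/\varphi_1+\mathrm ds$ and $\mathrm dv_j=\mathrm ds/v_j$, the identity $\alpha=c\,\omega_1$ becomes
$$\mathrm dY=\Big(Y+\sum_j\frac{b_j\mu_j}{v_j}\Big)\,\mathrm ds .$$
By (F1), $Y$ is algebraic over $F(s)$. The $F$-derivation $d/ds$ extends uniquely to an algebraic closure of $F(s)$, and it commutes with all automorphisms over $F(s)$. In that closure,
$$\frac{dY}{ds}-Y=\sum_j\frac{b_j\mu_j}{v_j}.$$

**The equation has no algebraic solution.** The extension of $F(s)$ generated by the $v_j$ with $j\neq1$ is unramified at $s=0$. It therefore does not contain $v_1$, whose square is $2s$. Hence some automorphism $\tau$ over $F(s)$ negates $v_1$ and fixes the other $v_j$. In the variable $t=v_1$, the element $Y_1=Y-\tau Y$ satisfies
$$\frac{dY_1}{dt}-t\,Y_1=2b_1 .$$
Averaging $Y_1$ over its conjugates over $F(t)$ gives a rational solution $y\in F(t)$.

This solution has no finite pole, because $dy/dt$ would have a pole of higher order than $ty$ there. So $y$ is a polynomial. If $y\ne0$, the left side has degree $\deg y+1\ge1$, which is impossible. If $y=0$, then $b_1=0$, contrary to assumption. ∎
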